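# Limits of Fast Variance Estimation for the LASSO

Claude

*Autonomous unpublished manuscript*

## Abstract

Kennedy and Ward proposed a very fast estimator of the noise variance in $s$-sparse linear regression, and asked for an efficient estimator with guarantees under the restricted eigenvalue (RE) condition. We prove a lower bound for all randomized estimators that access the $n\times p$ design only through matrix-vector products. Let the RE constant be $\kappa\le1/2$, let $\ell=\log(e^2p/s)$, and suppose $n\ge Cs\ell/\kappa^2$. With $q\le cs$ products in $r\le q$ parallel rounds, the variance cannot be estimated within a factor of two on all such designs once the signal-to-noise ratio may exceed
$$C\,\frac qr\,\exp\big(C\kappa r\sqrt{q/s}\big).$$
We give an estimator that attains this exponent up to a factor $O(\ell)$. For fixed $\kappa$, order $s^{1/3}$ products are therefore necessary already at a large constant signal-to-noise ratio. We also show that under the Restricted Isometry Property of level $0<\delta\le1/4$, with $n\ge Cs\ell/\delta^2$, a guarantee that is uniform in the signal requires more than $s/32$ products.

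## 1 Introduction

The penalty level of the LASSO depends on the noise variance $\sigma^2$, which is usually unknown. Statistically, estimating it is no obstacle. Under the restricted eigenvalue condition [BRT09], the square-root and scaled LASSO [BCW11, SZ12] recover $\sigma^2$ however large the signal is. Minimax rates in related models appear in [VG18, CCNT21]. These two procedures, however, solve an optimization problem comparable to the one they are meant to tune.

Faster alternatives include the method of moments [Dic14] and the greedy variance estimator of Kennedy and Ward [KW18], whose practical version needs only the vector $X^Ty$. For orthonormal designs, the guarantee in [KW18] does not involve the signal $\beta$. Under the Restricted Isometry Property (RIP), it has a term proportional to $\|\beta\|^2$. The first problem posed in [KW18] is to find an efficient estimator with guarantees under the RE condition. We determine how far these results can be improved when cost is measured in matrix-vector products and parallel rounds.

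The closest earlier work concerns numerical problems. Braverman, Hazan, Simchowitz and Woodworth [BHSW20] obtained lower bounds for least squares by showing that a Schur complement of a Wishart matrix remains Wishart after adaptive queries. We follow that strategy with a different ensemble. Round lower bounds for PCA appear in [SER18]. For products with both a matrix and its transpose, Dereziński, Epperly and Meyer [DEM26] proved the optimal bound for linear systems, in a dimension polynomially larger than the number of products (see also [Sha26]). Zhou and Suzuki [ZS26] used Haar orthogonal matrices, in a dimension proportional to the number of products, to bound the cost of Gaussian sampling.

The cube root in our results has a precedent in matrix games. These take $\varepsilon^{-2/3}$ products up to logarithms [KOS26, WF26], which suggests our exponent on setting $\varepsilon=\kappa/\sqrt s$. But the hardness of computing a solution leaves open whether one noise parameter can be estimated faster, and that possibility is the premise of [KW18].

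### 1.1 Our Contribution

The following statements hold in the matrix-vector model, under the sample size conditions in the abstract.

- **A lower bound under RE** (Theorem 3, our main result). Tolerating a signal-to-noise ratio $R\ge C$ requires order $\min\{s,(s\log^2R/\kappa^2)^{1/3}\}$ products. No logarithmic factors are lost.
- **A limit on parallelism** (Corollary 5). With $q\le cs$ products and $R\ge(Cq)^2$, order $\kappa^{-1}\sqrt{s/q}\,\log R$ rounds are needed.
- **Near-optimality of both bounds** (Theorem 4 and Corollary 5). They are attained up to a factor $O(\ell)$, hence up to constants when $p=O(s)$. The estimators showing this are assembled from known tools.
- **A lower bound under RIP** (Theorem 1). With $q\le s/32$ products in $r$ rounds, the tolerable signal-to-noise ratio is at most $q(C/\delta)^{14r}$. Some dependence on $\|\beta\|$ is thus unavoidable.

To our knowledge these lower bounds are new. They rest on Proposition 13, which shows that a quadratic form in the inverse of a certain random matrix cannot even be *checked* in few rounds, although products may be taken along half of all directions.

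### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms. The letters $c,C$ denote positive universal constants that may change between occurrences. Throughout, $1\le s\le p$ and
$$\ell=\log(e^2p/s),\qquad N(v)=\max\Big\{\|v\|,\ \frac{\|v\|_1}{4\sqrt s}\Big\}.$$
The $j$th window of length $L$ is $\{(j-1)L+1,\dots,jL\}$. We let $\operatorname{tail}(b)$ be the $\ell_1$ norm of $b$ after its $s$ entries of largest magnitude are removed.

## 2 Problem Statement

We observe
$$y=X\beta+\eta,\qquad \eta\sim\mathcal N(0,\sigma^2I_n),$$
where $X\in\mathbb R^{n\times p}$ is fixed, $\beta$ is $s$-sparse and $\sigma>0$. We consider two classes of designs.

- $\mathrm{RIP}(3s,\delta)$ consists of the $X$ with $(1-\delta)\|v\|^2\le\|Xv\|^2\le(1+\delta)\|v\|^2$ for all $3s$-sparse $v$.
- $\mathrm{RE}(s,\kappa)$ consists of the $X$ whose columns have norm at most $1$ and which satisfy $\|Xv\|\ge\kappa\|v\|$ whenever $\|v\|_1\le4\sqrt s\|v\|$.

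The second class is defined by the strong RE condition of [BLT18]. It implies the condition of [BRT09] with cone constant $3$, so our lower bound applies to that condition too.

A **$(q,r)$-estimator** sees $y$, knows the parameters of the class, and may use randomness and unlimited computation. On every input it requests at most $q$ exact products of the form $Xv$ or $X^Tu$, in at most $r$ rounds. The vectors used in a round may depend on all earlier rounds. We may assume $1\le r\le q$.

The estimator **tolerates $R$** on a class $\mathcal X$ if
$$\mathbb P\big[\sigma^2/2\le\widehat\sigma^2\le2\sigma^2\big]\ge3/4$$
for every $X\in\mathcal X$, every $s$-sparse $\beta$ and every $\sigma$ with $\|X\beta\|^2\le Rn\sigma^2$.

For $n\ge C$, the estimator $\|y\|^2/n$ tolerates $1/2$ by Chebyshev's inequality, and it uses no products. An error bound
$$|\widehat\sigma^2-\sigma^2|\le\sigma^2/4+\rho\|X\beta\|^2/n$$
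holding with probability $3/4$ implies that $1/(4\rho)$ is tolerated. Our limits on $R$ are therefore also lower bounds on the coefficient $\rho$ of the signal term.

The practical greedy estimator of [KW18] is a $(1,1)$-estimator. The model also covers gradient, Krylov and sketching methods. It does not measure the running time of methods that work with all the entries of $X$, such as coordinate descent or the window-SVD variant analyzed in [KW18].

## 3 Limits of Fast Estimation – RIP Design Matrix

Both lower bounds come from one construction. Take a square linear system and append an equation asserting that a certain linear functional of its solution equals $z$. The least squares residual is proportional to the error in this assertion. Multiplying the system by a Gaussian matrix turns that residual into independent Gaussian noise. A variance estimator can therefore tell how accurate the assertion is, and we choose the system so that this is hard.

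**Theorem 1.** *Suppose $0<\delta\le1/4$, $n\ge Cs\ell/\delta^2$ and $1\le r\le q\le s/32$. If a $(q,r)$-estimator tolerates $R$ on $\mathrm{RIP}(3s,\delta)$, then*
$$R\le q\,(C/\delta)^{14r}.$$
*Conversely, some $(r,r)$-estimator tolerates $c(2\delta)^{1-r}$ on this class.*

The converse is the standard analysis of iterative hard thresholding [BD09].

**Remark 2.** For square orthonormal designs, Theorem 1 of [KW18] shows that one product tolerates every $R$ when $p$ is large and $s\le p/(2\log^3p)$. At every level $\delta$ covered above, a guarantee of this kind costs more than $s/32$ products.

## 4 Limits of Fast Estimation – RE Design Matrix

Under RIP, $O(\log R)$ products suffice. The RE condition allows the columns inside a window of length $L$ to be strongly correlated, so that $X$ stretches the indicator of the window by a factor of order $\sqrt L$. We use order $q$ windows of length about $s/q$. This leaves room for a linear system with order $q$ unknowns and condition number about $\kappa^{-1}\sqrt{s/q}$.

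**Theorem 3.** *Suppose $0<\kappa\le1/2$, $n\ge Cs\ell/\kappa^2$ and $1\le r\le q\le cs$. If a $(q,r)$-estimator tolerates $R$ on $\mathrm{RE}(s,\kappa)$, then*
$$R\le C\,\frac qr\,\exp\Big(C\kappa r\sqrt{q/s}\Big).$$

In the hard instances, $\beta$ is supported on the first $s$ coordinates. The bound therefore holds even if the estimator is told that all later windows are free of signal.

To show that the exponent is nearly right, we combine a Gaussian sketch of the Hessian, as in [PW16], with the accelerated proximal method of [Tse08] and a decreasing penalty. The sketch may have far fewer than $s$ rows. A non-Euclidean proximal term absorbs its error.

**Algorithm 1: Sketched Variance Estimator**

1. Set $k=\lceil q/2\rceil$, $\nu=C\sqrt{s\ell/k}$, $m=\lceil51\nu\sqrt\ell/\kappa\rceil$, $T=\lfloor r/(6m)\rfloor$ and $a=\ell/(\ell-1)$.
2. Draw $G\in\mathbb R^{k\times n}$ with independent $\mathcal N(0,1/k)$ entries, and compute $Y=GX$ in one round. Define
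$$h(v)=\|Yv\|^2+\nu^2\big(\|v\|^2+\ell s^{2/\ell-1}\|v\|_a^2\big).$$
3. Set $b_0=0$ and $D_t=2^{1-t}\|y\|$. For $0\le t<T$, obtain $b_{t+1}$ from $b_t$ by $m$ steps of iteration (4) in Appendix B.6, applied to
$$F_t(b)=\tfrac12\|y-Xb\|^2+\lambda_t\|b\|_1,\qquad\lambda_t=\frac{\kappa D_t}{16\sqrt s}.$$
4. Return
$$\widehat\sigma^2=\frac1n\min_{0\le t\le T}\Big(\|y-Xb_t\|^2+\frac{\kappa^2}s\operatorname{tail}(b_t)^2\Big).$$

Each inner step uses two products and solves an explicit convex program involving $Y$.

**Theorem 4.** *Suppose $0<\kappa\le1$, $n\ge Cs\ell/\kappa^2$ and $1\le r\le q\le s\ell$. Algorithm 1 is a $(q,r)$-estimator. For every $X\in\mathrm{RE}(s,\kappa)$, every $s$-sparse $\beta$ and every $\sigma$, with probability at least $0.96$,*
$$\Big|\widehat\sigma^2-\frac{\|\eta\|^2}n\Big|\le C\sigma^2\frac{s\ell}{\kappa^2n}+C\exp\Big(-\frac{c\kappa r\sqrt{q/s}}\ell\Big)\frac{\|y\|^2}n.$$
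*Consequently, some $(q,r)$-estimator tolerates $c\exp(c\kappa r\sqrt{q/s}/\ell)$ on $\mathrm{RE}(s,\kappa)$.*

Solving for the number of products or rounds gives the following.

**Corollary 5.** *Suppose $0<\kappa\le1/2$, $n\ge Cs\ell/\kappa^2$ and $R\ge C$.*

*(a) The least number $Q$ of products with which $R$ can be tolerated on $\mathrm{RE}(s,\kappa)$ satisfies*
$$c\min\Big\{s,\Big(\frac{s\log^2R}{\kappa^2}\Big)^{1/3}\Big\}\le Q\le C\min\Big\{s\ell,\Big(\frac{s\ell^2\log^2R}{\kappa^2}\Big)^{1/3}\Big\}.$$

*(b) Suppose also that $q\le cs$ and $R\ge(Cq)^2$. With $q$ products, at least $c\kappa^{-1}\sqrt{s/q}\,\log R$ rounds are necessary. Moreover, $\lceil C\ell\kappa^{-1}\sqrt{s/q}\,\log R\rceil$ rounds suffice whenever this number is at most $q$.*

We have not tried to optimize the constants.

## 5 Future Work

Two gaps remain.

- The exponents in Theorems 3 and 4 differ by a factor of order $\ell$. We do not know which is correct when $p\gg s$.
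- The prefactor $q/r$ in Theorem 3 makes the round bound informative only at large signal-to-noise ratios. At a constant ratio and fixed $\kappa$, we prove that order $s^{1/3}$ products are necessary, but we do not prove that few rounds require more.

## A Proof Ingredients

**Proposition 6** ([LM00]). *For $t\ge0$,*
$$\mathbb P\big[m-2\sqrt{mt}\le\chi_m^2\le m+2\sqrt{mt}+2t\big]\ge1-2e^{-t}.$$

**Proposition 7** ([LMPV17]). *Let $G$ have $k$ rows and independent $\mathcal N(0,1/k)$ entries, and let $\xi$ be a standard Gaussian vector. For every bounded set $S$,*
$$\mathbb E\sup_{x\in S}\big|\|Gx\|-\|x\|\big|\le Ck^{-1/2}\,\mathbb E\sup_{x\in S}|\langle\xi,x\rangle|.$$

**Proposition 8** ([KS00]). *For a Haar unitary $m\times m$ matrix $U$ and $\Delta\ge0$,*
$$\mathcal M_m(\Delta):=\mathbb E|\det(I-U)|^{2\Delta}=\prod_{j=1}^m\frac{\Gamma(j)\Gamma(j+2\Delta)}{\Gamma(j+\Delta)^2}.$$

**Proposition 9** ([BCL94]). *For $1<a\le2$, the function $\frac12\|\cdot\|_a^2$ is $(a-1)$-strongly convex with respect to $\|\cdot\|_a$.*

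We record three standard consequences.

**Lemma 10.** *Let $A$ have $p$ columns, each of norm at most $2$, and let $\xi,G$ be as in Proposition 7. Each of the following holds with probability at least $0.99$.*

*(a) $|\langle\xi,Av\rangle|\le C\sqrt{s\ell}\,N(v)$ for all $v$.*

*(b) $\big|\|GAv\|-\|Av\|\big|\le C\sqrt{s\ell/k}\,N(v)$ for all $v$.*

*(c) For a given integer $m\ge s$, we have $\|\xi-Av\|^2\ge\|\xi\|^2-Cm\ell$ for all $m$-sparse $v$.*

*Proof.* Put $u=A^T\xi$ and $t=\sqrt{8\ell}$. Then
$$|\langle u,v\rangle|\le t\|v\|_1+\|(|u|-t)_+\|\,\|v\|,\qquad\mathbb E(|u_j|-t)_+^2\le Ce^{-\ell}\le Cs/p.$$
Hence $\mathbb E\sup_{N(v)\le1}|\langle\xi,Av\rangle|\le C\sqrt{s\ell}$. Markov's inequality and Proposition 7 give (a) and (b).

For (c), the vectors $Av$ lie in at most $e^{m\ell}$ subspaces of dimension at most $m$. Apply Proposition 6 and a union bound to the projections of $\xi$ onto them. ∎

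## B Proofs

### B.1 The Hard Ensemble

For an integer $\Delta\ge1$, the Hua–Pickrell law $\mathrm{HP}(m,\Delta)$ on $m\times m$ unitary matrices has density $|\det(I-U)|^{2\Delta}/\mathcal M_m(\Delta)$ with respect to Haar measure. It is invariant under unitary conjugation and under $U\mapsto U^*$. Define the Hermitian matrix $H=H(U)$ by
$$2(I-U)^{-1}=I+iH.$$
An eigenvalue $e^{i\theta}$ of $U$ corresponds to the eigenvalue $\cot(\theta/2)$ of $H$. In particular $H(U^*)=-H(U)$.

The next lemma describes the effect of one product. Part (a) is known [Ner02, BO01], and we include its short proof.

**Lemma 11.** *Let $U\sim\mathrm{HP}(m,\Delta)$ with $m\ge2$, and fix $w=(w_1,w_2)\in\mathbb C\times\mathbb C^{m-1}$. Write*
$$U=\begin{pmatrix}\alpha&b^*\\a&D\end{pmatrix},\qquad U'=D+\frac{ab^*}{1-\alpha},\qquad w'=w_2+\frac{w_1a}{1-\alpha}.$$

*(a) $U'$ has law $\mathrm{HP}(m-1,\Delta)$ and is independent of $Ue_1$. Also $U=W\operatorname{diag}(1,U')$ for a unitary $W$ determined by $Ue_1$.*

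*(b) $H(U')$ is the lower right block of $H(U)$. The difference $w^*H(U)w-w'^*H(U')w'$ is determined by $w$ and $Ue_1$.*

*(c) If $m\ge8$ and $w\ne0$, then $\mathbb E\|w'\|^{-4}\le(1+10\Delta/m)^3\|w\|^{-4}$.*

*Proof.* (a) For $x\in\mathbb C^{m-1}$ and $t=b^*x/(1-\alpha)$, we have $U(t,x)=(t,U'x)$. So $U'$ is unitary.

For unitary $S$, multiplying $U$ on the right by $\operatorname{diag}(1,S)$ fixes $Ue_1$ and replaces $U'$ by $U'S$. Thus $W=U\operatorname{diag}(1,U')^{-1}$ depends only on $Ue_1$. It also follows that, under Haar measure, $U'$ is Haar and independent of $Ue_1$. The claim for $\mathrm{HP}(m,\Delta)$ follows from
$$\det(I-U)=(1-\alpha)\det(I-U').$$

(b) The first claim holds because $I-U'$ is the Schur complement of $1-\alpha$ in $I-U$. Put $\tilde w=(0,w')$ and $u=w_1e_1/(1-\alpha)$. Then $w-\tilde w=(I-U)u$, so $H(w-\tilde w)=-i(I+U)u$. The difference in question equals
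$$\operatorname{Re}\big[(w+\tilde w)^*H(w-\tilde w)\big],$$
and is therefore determined by $w$ and $Ue_1$.

(c) The density of $\alpha$ on the unit disc is proportional to $(1-|\alpha|^2)^{m-2}|1-\alpha|^{2\Delta}$. Given $\alpha$, the direction of $a$ is uniform. Hence $a/(1-\alpha)=\sqrt P\,\omega$, where $P=(1-|\alpha|^2)/|1-\alpha|^2$ and $\omega$ is an independent uniform unit vector.

In the coordinates $P+it=(1+\alpha)/(1-\alpha)$, the density is proportional to
$$P^{m-2}\big((1+P)^2+t^2\big)^{-m-\Delta},\qquad P>0.$$
So $P$ has density proportional to $P^{m-2}(1+P)^{1-2m-2\Delta}$, and
$$\mathbb EP^{-2}=\frac{(m+2\Delta)(m+2\Delta+1)}{(m-2)(m-3)}\ge1.$$

Assume $\|w\|=1$. We can write
$$\|w'\|^2=(\|w_2\|^2+|w_1|^2P)(1+\vartheta\zeta).$$
Here $\vartheta\in[0,1]$ is a function of $P$, and $\zeta$ is independent of $P$ and distributed as one coordinate of a uniform unit vector in $\mathbb R^{2m-2}$.

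The function $\vartheta\mapsto\mathbb E(1+\vartheta\zeta)^{-2}$ is even and convex, so it is largest at $\vartheta=1$. Since $(1+\zeta)/2\sim\mathrm{Beta}(m-\frac32,m-\frac32)$, that value is $(2m-4)/(2m-7)$. Convexity also gives
$$(\|w_2\|^2+|w_1|^2P)^{-2}\le\|w_2\|^2+|w_1|^2P^{-2}.$$
Therefore
$$\mathbb E\|w'\|^{-4}\le\frac{2m-4}{2m-7}\cdot\frac{m+2\Delta}{m-2}\cdot\frac{m+2\Delta+1}{m-3}.$$
For $m\ge8$, each factor is at most $1+10\Delta/m$. ∎

**Lemma 12.** *Let $U\sim\mathrm{HP}(d,\Delta)$ with $d\ge2$, let $g$ be a fixed unit vector, and put $K=d/\Delta$.*

*(a) The variable $g^*Hg$ has density $\phi(t)=c_\Delta(1+t^2)^{-\Delta-1}$, where $c_\Delta$ is the normalizing constant. Its second moment is at most $1/\Delta$, and $|\phi'|\le C\Delta$.*

*(b) $\mathbb E\|Hg\|^2\le2K$.*

*(c) If $K\ge1$, then $\|H\|\le50K$ with probability at least $0.99$.*

*(d) If $0<\delta\le1$ and $\Delta\ge Cd/\delta$, then $\|H\|^2\le\delta/4$ with probability at least $0.99$.*

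*Proof.* (a) Take $g=e_d$ and apply Lemma 11 $d-1$ times. Then $g^*Hg=\cot(\theta/2)$, where $\theta$ has density proportional to $\sin^{2\Delta}(\theta/2)$. Changing variables gives $\phi$, whose second moment is $1/(2\Delta-1)$. Since $c_\Delta\asymp\sqrt\Delta$,
$$|\phi'(t)|\le\frac{2c_\Delta(\Delta+1)|t|}{1+(\Delta+2)t^2}\le C\Delta.$$

(b) By polarization, the real and imaginary parts of an off-diagonal entry of $H$ are each half the difference of two variables with density $\phi$. So every entry satisfies $\mathbb E|H_{jk}|^2\le2/\Delta$. Take $g=e_1$ and sum over the first column.

(c) By Weyl's integration formula, the intensity of the eigenangles with respect to $d\theta/2\pi$ is
$$\frac{|1-e^{i\theta}|^{2\Delta}}{\mathcal M_d(\Delta)}\,\mathbb E\Big[|\det(I-S)|^{2\Delta}\,|\det(e^{i\theta}I-S)|^2\Big],$$
where $S$ is Haar unitary of size $d-1$. By Hölder's inequality and rotation invariance, the expectation is at most $\mathcal M_{d-1}(\Delta+1)$. Proposition 8 gives
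$$\frac{\mathcal M_{d-1}(\Delta+1)}{\mathcal M_d(\Delta)}=\binom{d+2\Delta}{2\Delta+1}\Big/\binom{2\Delta}\Delta\le(5K)^{2\Delta+1}.$$
The expected number of eigenangles in $[-t,t]$ is thus at most $(5Kt)^{2\Delta+1}$. For $t=1/(25K)$ this is less than $0.01$. Finally, $|\cot(\theta/2)|\le2/|\theta|$ on $[-\pi,\pi]$.

(d) Markov's inequality gives
$$\mathbb P[|g^*Hg|>t]\le\frac{c_\Delta}{c_{\Delta/2}}(1+t^2)^{-\Delta/2}\le C(1+t^2)^{-\Delta/2}.$$
The unit sphere has a $1/4$-net of size at most $9^{2d}$, and $\|H\|\le2\max|g^*Hg|$ over this net. Take $t^2=\delta/16$ and apply a union bound. ∎

### B.2 Checking a Claimed Value

Fix $d\ge16$ and a unit vector $g\in\mathbb C^d$. Let $U\sim\mathrm{HP}(d,\Delta)$ and $Z=g^*Hg$. Under $\mathbb P_\tau$, let $z$ be a real random variable such that $z-Z$ is uniform on $[\tau,2\tau]$ and independent of $U$.

**Proposition 13.** *Consider a randomized algorithm that receives $z$, takes at most $d/2$ products with $U$ or $U^*$ in at most $r$ rounds, and then accepts or rejects. There is a universal $c\le1$ such that, if*
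$$0<\tau_0,\tau_1\le\tau_*(r):=c\,\Delta^{-1/2}(1+20\Delta/d)^{-6r},$$
*then its acceptance probabilities under $\mathbb P_{\tau_0}$ and $\mathbb P_{\tau_1}$ differ by at most $0.1$.*

*Proof.* Fix the random seed. We first run the algorithm with a deterministic input $z$, so that the input carries no information about $U$. We maintain a representation
$$U=W_1\operatorname{diag}(I,\tilde U)W_2,\qquad Z=Z_0+w^*H(\tilde U)w.\tag{1}$$
Here the unitaries $W_1,W_2$, the number $Z_0$ and the vector $w$ are determined by what has been revealed. Conditionally on that information, $\tilde U\sim\mathrm{HP}(m,\Delta)$. Initially $m=d$ and $w=g$.

Consider one round. By (1), its products with $U$ reduce to products with $\tilde U$ on a known subspace $S$, of dimension $k$ say. Choose an orthonormal basis of $S$ whose first $k-1$ vectors are orthogonal to $w$. Extend it to a basis of $\mathbb C^m$, and apply Lemma 11 $k$ times in that basis. This answers all the products and restores (1).

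In the first $k-1$ applications $w_1=0$, so the remaining coordinates of $w$ do not change. *Only the last application changes $\|w\|$, however large the batch is.*

Next treat the products with $U^*$ in the same way, applying Lemma 11 to the current $\tilde U^*$. This is possible because $\tilde U^*$ has the same law as $\tilde U$ and $H(\tilde U^*)=-H(\tilde U)$.

Throughout, $m\ge d/2\ge8$. Each round changes $\|w\|$ at most twice, so Lemma 11(c) shows that at the end
$$\mathbb E\|w\|^{-4}\le(1+20\Delta/d)^{6r}.$$
By (1) and Lemma 12(a), the final conditional density of $Z$ is
$$t\mapsto\|w\|^{-2}\phi\big((t-Z_0)/\|w\|^2\big).$$
Its Lipschitz constant is at most $C\Delta\|w\|^{-4}$.

Now let $\Phi(z,U)$ be the indicator of acceptance, and let $\psi_j$ be the uniform density on $[\tau_j,2\tau_j]$. By Fubini's theorem,
$$\mathbb P_{\tau_j}[\text{accept}]=\int_{\mathbb R}\mathbb E\big[\Phi(z,U)\psi_j(z-Z)\big]\,dz.$$
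Inside the integral $z$ is deterministic, so the preceding analysis applies. Condition on the revealed information, which determines $\Phi$. The Lipschitz bound shows that the two integrands differ by at most
$$2\tau_*(r)\cdot C\Delta\,\mathbb E\|w\|^{-4}\le2Cc\sqrt\Delta.$$
For small $c$, the interval $|z|\le12/\sqrt\Delta$ contributes at most $0.05$ to the difference. Its complement contributes at most $\mathbb P[|Z|>10/\sqrt\Delta]\le0.01$ to either integral. ∎

### B.3 Reduction to Variance Estimation

Identify $\mathbb C^d$ with $\mathbb R^{2d}$. For $\varepsilon>0$, define a real linear map $B:\mathbb R^{2d}\to\mathbb R^{2d+1}$ and a vector $y_0$ by
$$Bx=\big(\tfrac12(I-U)x,\ \varepsilon\operatorname{Im}g^*x\big),\qquad y_0=(g,\varepsilon z).$$
The singular values of $B$ lie in
$$\big[(1+\|H\|^2)^{-1/2},\ (1+\varepsilon^2)^{1/2}\big].\tag{2}$$
The range of $B$ is the graph of the real functional $x\mapsto\varepsilon\operatorname{Im}g^*(I+iH)x$. This functional has squared norm $\varepsilon^2(1+\|Hg\|^2)$ and takes the value $\varepsilon Z$ at $g$. Hence
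$$\operatorname{dist}(y_0,\operatorname{range}B)^2=\frac{\varepsilon^2(z-Z)^2}{1+\varepsilon^2(1+\|Hg\|^2)}.\tag{3}$$

Choose an integer $L\ge1$ with $2dL\le s$. Let the rows of $J\in\mathbb R^{2d\times p}$ be the normalized indicators of the first $2d$ windows of length $L$. Let $J_\perp$ complete $J$ to an orthogonal matrix. Given $\gamma,\mu>0$ and a vector $y_1\in y_0+\operatorname{range}B$ determined by $(U,z)$, set
$$M=\begin{pmatrix}\gamma BJ\\\mu J_\perp\end{pmatrix},\qquad X=GM,\qquad y=G\begin{pmatrix}y_1\\0\end{pmatrix}.$$
Here $G\in\mathbb R^{n\times(p+1)}$ has independent $\mathcal N(0,1/n)$ entries and is independent of $(U,z)$.

**Lemma 14.** *Suppose $y_1$ can be computed from $z$ with $k$ products with $U$, where $q+k\le d/2$. Suppose that for every $\tau\le1$, with $\mathbb P_\tau$-probability at least $0.97$,*
$$X\in\mathcal X,\qquad\varepsilon^2(1+\|Hg\|^2)\le399,\qquad\|y_1\|\le\Lambda.$$
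*If a $(q,r)$-estimator tolerates $R$ on $\mathcal X$, then*
$$R\le\frac{C\Lambda^2}{\varepsilon^2\,\tau_*(r+k)^2}.$$

*Proof.* Write $y_1=\gamma Bx+e$ with $e\perp\operatorname{range}B$, and put $\beta=J^Tx$. Then $\beta$ is $s$-sparse, and $y=X\beta+\eta$ with $\eta=G(e,0)$.

The vector $(e,0)$ is orthogonal to the range of $M$. So, given $(U,z)$, the noise $\eta$ is independent of $X$ and has law $\mathcal N(0,\sigma^2I_n)$, where $n\sigma^2=\|e\|^2$ is given by (3). Conditionally on $(U,z,X)$, we therefore have an instance of the fixed design model of Section 2.

Since $\mathbb E_G\|X\beta\|^2\le\|y_1\|^2$, with probability at least $0.96$ the three assumed conditions hold together with $\|X\beta\|^2\le100\Lambda^2$. This event depends only on $(U,z,X)$. On it, (3) gives
$$\varepsilon^2\tau^2/400\le n\sigma^2\le4\varepsilon^2\tau^2.$$

Take $\tau_1=\tau_*(r+k)$ and $\tau_0=\tau_1/100$, and suppose $R$ exceeds the stated bound. Under either law, the instance then satisfies $\|X\beta\|^2\le Rn\sigma^2$ on this event.

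Run the estimator, and accept if $n\widehat\sigma^2\ge10^{-3}\varepsilon^2\tau_1^2$. On the event above, an estimate within a factor of two leads to acceptance under $\mathbb P_{\tau_1}$ and to rejection under $\mathbb P_{\tau_0}$. The acceptance probabilities are thus at least $0.72$ and at most $0.28$, respectively.

This test can draw $G$ itself. It computes $y$ with $k$ products, and it simulates each product with $X$ or $X^T$ by one product with $U$ or $U^*$. It uses at most $q+k$ products and $r+k$ rounds, contradicting Proposition 13. ∎

### B.4 Proof of Theorem 1

In the construction above, take
$$d=16q,\quad\Delta=\lceil Cd/\delta\rceil,\quad\varepsilon^2=\delta/4,\quad L=\gamma=\mu=1,\quad y_1=y_0.$$
By Lemma 12(d), $\|H\|^2\le\delta/4$ with probability at least $0.99$. In that case (2) places the singular values of $M$ in $[1-\delta/8,1+\delta/8]$.

Given such a $U$, Lemma 10(b) and the assumption on $n$ show that, with probability at least $0.99$,
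$$\big|\|Xv\|-\|Mv\|\big|\le\delta N(v)/8\quad\text{for all }v.$$
Since $N(v)=\|v\|$ for $3s$-sparse $v$, it follows that $X\in\mathrm{RIP}(3s,\delta)$.

Also $\varepsilon^2(1+\|Hg\|^2)\le1$, and $|z|\le3$ gives $\|y_1\|\le2$. Lemma 14 with $k=0$ yields
$$R\le C\delta^{-1}\Delta(1+20\Delta/d)^{12r}\le q(C/\delta)^{14r}.$$

For the converse, let $b_0=0$, and let $b_{t+1}$ be a best $s$-sparse approximation of $u_t=b_t+X^T(y-Xb_t)$. Let $S$ be the union of the supports of $b_{t+1}$ and $\beta$. By RIP and Lemma 10(a), with probability at least $0.99$ we have for all $t$
$$\|b_{t+1}-\beta\|\le2\|(u_t-\beta)_S\|\le2\delta\|b_t-\beta\|+C\sigma\sqrt{s\ell}.$$
Consequently,
$$\big|\|y-Xb_t\|-\|\eta\|\big|\le2(2\delta)^t\|X\beta\|+C\sigma\sqrt{s\ell}.$$
Take $t=\lfloor r/2\rfloor$. The estimator $\|y-Xb_t\|^2/n$ uses $2t$ products. By Proposition 6, it tolerates $c(2\delta)^{-2t}\ge c(2\delta)^{1-r}$. ∎

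### B.5 Proof of Theorem 3

Take
$$d=16q,\qquad L=\Big\lfloor\frac s{2d}\Big\rfloor,\qquad\gamma=\frac{\sqrt L}4,\qquad\mu=\frac34,\qquad K_0=\frac{\sqrt L}{255\kappa},$$
$$\Delta=\max\{8,\lceil d/K_0\rceil\},\qquad K=d/\Delta,\qquad\varepsilon^2=1/K.$$
Since $q\le cs$, we have $K_0\ge1$. Thus $1\le K\le\min\{K_0,d/8\}$. By Lemma 12(b) and (c), with probability at least $0.98$,
$$\|H\|\le50K,\qquad\varepsilon^2(1+\|Hg\|^2)\le201.$$
We work on this event.

*The design.* By (2), the smallest singular value of $M$ is at least
$$\min\{\gamma/(51K),\,3/4\}\ge5\kappa/4.$$
Each column satisfies $\|Me_j\|^2\le2\gamma^2/L+9/16\le(7/8)^2$. By Lemma 10(b), with conditional probability at least $0.99$,
$$\big|\|Xv\|-\|Mv\|\big|\le\kappa N(v)/4\quad\text{for all }v.$$
We have $N(e_j)=1$, and $N(v)=\|v\|$ on the cone defining the RE condition. Hence $X\in\mathrm{RE}(s,\kappa)$.

*The response.* Using $y_0$ itself would lose a factor $K$ in the bound. We avoid this by subtracting an approximate solution. Put $k=\lceil K\rceil\le d/8$ and
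$$\bar g=\frac1k\sum_{j=0}^{k-1}U^jg,\qquad\hat x=2(I-U)^{-1}(g-\bar g),\qquad y_1=y_0-B\hat x.$$
The vector $\hat x$ is a polynomial in $U$ of degree less than $k$, applied to $g$. So $y_1$ can be computed with $k$ products, and $q+k\le d/2$. Moreover,
$$y_1=\big(\bar g,\ \varepsilon(z-Z)+\varepsilon\operatorname{Im}g^*(I+iH)\bar g\big),\qquad\bar g=\frac{(I-U^k)(I+iH)g}{2k}.$$
The second identity gives $\|\bar g\|^2\le(1+\|Hg\|^2)/k^2\le201\varepsilon^2$. For $\tau\le1$, the first then gives
$$\|y_1\|\le(1+\sqrt{201})\|\bar g\|+2\varepsilon\le C\varepsilon.$$

*Conclusion.* Lemma 14 and the inequality $k\le2K$ yield
$$R\le C\Delta(1+20/K)^{12(r+k)}\le C\Delta e^{240r/K}.$$
The theorem follows from the two estimates
$$\Delta=16\,\frac qr\cdot\frac rK\le16\,\frac qr\,e^{r/K},\qquad\frac rK\le\frac{8r}d+\frac r{K_0}\le\frac12+C\kappa r\sqrt{q/s}.\qquad∎$$

### B.6 Proof of Theorem 4

Let $V$ be the Bregman divergence of $b\mapsto h(b-b_t)$. Define $\theta_j\in(0,1]$ by $\theta_0=1$ and $\theta_{j+1}^2=(1-\theta_{j+1})\theta_j^2$, so that $\theta_j\le2/(j+2)$. Stage $t$ starts from $x_0=z_0=b_t$ and iterates
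$$\begin{aligned}
u_j&=(1-\theta_j)x_j+\theta_jz_j,\\
z_{j+1}&=\arg\min_z\ \langle X^T(Xu_j-y),z\rangle+\lambda_t\|z\|_1+\theta_jV(z,z_j),\\
x_{j+1}&=(1-\theta_j)x_j+\theta_jz_{j+1}.
\end{aligned}\tag{4}$$
It returns $b_{t+1}=x_m$. Including its final residual, a stage costs at most $3m$ products. The algorithm thus uses at most $\lceil q/2\rceil+\lfloor r/2\rfloor\le q$ products and $1+\lfloor r/2\rfloor\le r$ rounds.

Put $D_*=C\sigma\sqrt{s\ell}/\kappa$ and $s'=\lceil s/\kappa^2\rceil$. With probability at least $0.96$, all of the following hold.

- (i) $|\langle\eta,Xv\rangle|\le\kappa D_*N(v)/32$ for all $v$.
- (ii) $\big|\|Yv\|-\|Xv\|\big|\le\nu N(v)$ for all $v$.
- (iii) $\|\eta-Xv\|^2\ge\|\eta\|^2-C\sigma^2s\ell/\kappa^2$ for all $(2s+s')$-sparse $v$.
- (iv) $\|X\beta\|\le2\|y\|$.

The first three come from Lemma 10. For (iv), split $\eta$ into its components parallel and orthogonal to $X\beta$. Since $n\ge C$, with probability at least $0.99$ we have $\|\eta_\parallel\|\le\|\eta_\perp\|\le\|y\|$. It remains to use $\|X\beta\|\le\|y\|+\|\eta_\parallel\|$.

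*The proximal function.* Write $\mathcal E(v)=\max\{\|Xv\|,\kappa N(v)\}$. Hölder's inequality gives $\|v\|_1\le es^{1/\ell}\|v\|_a$ and $\|v\|_a\le\|v\|_1^{1-2/\ell}\|v\|^{2/\ell}$. Hence
$$\frac{\|v\|_1^2}{16s}\le s^{2/\ell-1}\|v\|_a^2\le16N(v)^2.$$
Combining this with Proposition 9, (ii) and $\nu\ge1$, we obtain
$$V(b+v,b)\ge\|Yv\|^2+\nu^2N(v)^2\ge\tfrac12\|Xv\|^2,\qquad h(v)\le\frac{20\ell\nu^2}{\kappa^2}\mathcal E(v)^2.\tag{5}$$

*One stage.* We follow the argument of [Tse08]. Let $\tilde F\le F_t$ be the convex function obtained by linearizing the quadratic part of $F_t$ at $u_j$. Then
$$\begin{aligned}
F_t(x_{j+1})&=\tilde F(x_{j+1})+\tfrac12\theta_j^2\|X(z_{j+1}-z_j)\|^2\\
&\le(1-\theta_j)F_t(x_j)+\theta_j\big[\tilde F(z_{j+1})+\theta_jV(z_{j+1},z_j)\big]\\
&\le(1-\theta_j)F_t(x_j)+\theta_jF_t(\beta)+\theta_j^2\big[V(\beta,z_j)-V(\beta,z_{j+1})\big].
\end{aligned}$$
The second line uses (5), and the third uses the optimality of $z_{j+1}$. Subtract $F_t(\beta)$, divide by $\theta_j^2$ and telescope. By (5) and the choice of $m$,
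$$F_t(b_{t+1})-F_t(\beta)\le\frac{4h(\beta-b_t)}{m^2}\le\frac{\mathcal E(b_t-\beta)^2}{32}.$$

Suppose $\mathcal E(b_t-\beta)\le D_t$ and $D_t\ge D_*$. For $v=b_{t+1}-\beta$, this bound and (i) give
$$\tfrac12\|Xv\|^2+\lambda_t\big(\|\beta+v\|_1-\|\beta\|_1\big)\le\frac{\kappa D_tN(v)+D_t^2}{32}.$$
There are two cases.

- If $\|v\|_1\le4\sqrt s\|v\|$, then $\kappa N(v)\le\|Xv\|$, and the difference of $\ell_1$ norms is at least $-\sqrt s\|v\|$. Thus $16\|Xv\|^2\le3D_t\|Xv\|+D_t^2$.
- Otherwise, that difference is at least $\|v\|_1-2\sqrt s\|v\|\ge2\sqrt sN(v)$. Thus $16\|Xv\|^2+3D_t\kappa N(v)\le D_t^2$.

In both cases $\mathcal E(v)\le D_t/2=D_{t+1}$. By (iv), the induction starts with $\mathcal E(b_0-\beta)=\|X\beta\|\le D_0$. So some $t\le T$ satisfies
$$\mathcal E(b_t-\beta)\le\max\{D_*,D_T\}.$$

*The estimate is not too large.* For this $t$, we have $\operatorname{tail}(b_t)\le\|b_t-\beta\|_1\le4\sqrt sN(b_t-\beta)$. Expanding the squared residual and using (i) gives
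$$n\widehat\sigma^2\le\|\eta\|^2+18\max\{D_*,D_T\}^2.$$

*The estimate is not too small.* We use Maurey's sampling argument. Given any $b$, keep its $s$ largest entries. Replace the remainder by the average of $s'$ independent one-sparse vectors, each with mean equal to that remainder and with $\ell_1$ norm $\operatorname{tail}(b)$. The result $b'$ is $(s+s')$-sparse. Since the columns of $X$ have norm at most $1$,
$$\mathbb E_{b'}\|y-Xb'\|^2\le\|y-Xb\|^2+\operatorname{tail}(b)^2/s'.$$
Applying (iii) to $b'-\beta$ shows that $n\widehat\sigma^2\ge\|\eta\|^2-C\sigma^2s\ell/\kappa^2$.

The error bound now follows from
$$D_T^2=4^{1-T}\|y\|^2\le16\exp\big(-c\kappa r\sqrt{q/s}/\ell\big)\|y\|^2.$$
When $\kappa r\sqrt{q/s}/\ell$ exceeds a large constant, the tolerance claim follows from Proposition 6 and $\|y\|^2\le2\|X\beta\|^2+2\|\eta\|^2$. Otherwise the estimator $\|y\|^2/n$ suffices. ∎

### B.7 Proof of Corollary 5

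An estimator with $q$ products is a $(q,q)$-estimator. By Theorem 3, either $q>cs$ or $\log(R/C)\le C\kappa q^{3/2}/\sqrt s$. This gives the lower bound in (a). In (b), the prefactor $Cq/r$ is at most $\sqrt R$, so Theorem 3 gives $\frac12\log R\le C\kappa r\sqrt{q/s}$.

Theorem 4 gives the upper bound in (b). With $r=q=\lceil C(s\ell^2\log^2R/\kappa^2)^{1/3}\rceil$, it also gives the upper bound in (a), provided this number is at most $s\ell$.

Otherwise, read $n_0=\lceil Cs\ell\rceil\le n$ rows of $X$ using $n_0$ products. Minimize the squared residual on these rows over all $s$-sparse vectors, by exhaustive search. Let $\eta_0$ be the noise on these rows. By Lemma 10(c), with probability at least $0.99$ the minimum lies between $\|\eta_0\|^2-C\sigma^2s\ell$ and $\|\eta_0\|^2$. If the constant in $n_0$ is large enough, Proposition 6 shows that this minimum, divided by $n_0$, tolerates every $R$. ∎
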